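\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\absatz}[1]{\par\bigskip\noindent\textbf{\textsf{#1}}\\*[0.25em]\noindent\ignorespaces}

\title{A Short Proof of an Attractivity Theorem in Absolute Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\absatz{Abstract}
This article gives a short proof of Scholl's attractivity theorem for finite-dimensional Lur'e systems whose perturbation is locally Lipschitz, uniformly in time. The theorem assumes a stabilizing linear gain in the interior of a sector, and a continuous function $V$ with $V(0)=0$ that satisfies a dissipation inequality for both this gain and the perturbation. The perturbation must meet the sector constraint with a class-$\mathcal K$ margin, either globally or on a sublevel set of $V$. Our proof rests on one estimate, which bounds the state in terms of the decrease of $V$. It needs no observability decomposition, no uniform continuity argument, and no form of Barbalat's lemma. Under the same assumptions, the estimate also gives uniform asymptotic stability, which the original article obtains for output matrices of full column rank.

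\medskip
\noindent\textbf{\textsf{Keywords:}} \textit{absolute stability, Lur'e systems, semidefinite Lyapunov functions, sector constraints, uniform asymptotic stability}

\section{Introduction}

The purpose of this article is to simplify the proof of the main result of Scholl \cite[Thm.~5.4]{Scholl} while retaining its full generality. That result concerns systems $\dot x=Ax-Ba(t,Cx)$ with a sector-constrained perturbation $a$. It derives global or regional attractivity from a Lyapunov-like function $V$ that need not be smooth, quadratic, or positive definite. Sublevel sets of $V$ may therefore be unbounded, and the decrease of $V$ involves only the output $Cx$.

The proof in \cite{Scholl}, which is the only earlier one we know at this level of generality, has nine steps and draws on eight lemmas. It bounds first the observable part of the state and then the whole state. Next, it verifies uniform continuity and uses Barbalat's lemma to obtain $Cx(t)\to0$. A converging-input-converging-state argument finally gives $x(t)\to0$. For time-invariant nonlinearities, related global results with comparison-function margins in the sector condition are found in the work of Sarkans and Logemann \cite{SL} and Guiver and Logemann \cite{GL} on (integral) input-to-state stability.

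The central point of the present proof is that convergence of the output never has to be established separately. Under the assumptions of \cite{Scholl}, recalled in Secs.~\ref{sec:problem} and~\ref{sec:main}, a single inequality bounds $\|x(t)\|$ in terms of the decrease of $V$. Forward completeness and attractivity are read off from it. So is uniform asymptotic stability, for which \cite[Thm.~5.5]{Scholl} additionally requires $\operatorname{rank}(C)=n$.

The ingredients have precedents. Our first step shortens \cite[Lemma~A.1]{Scholl}, and its idea of evaluating $V$ along a stabilized system goes back to the minimal stability of Yakubovich and Popov; see \cite[Sec.~2.3]{Gannot}. Writing a system as a stable one driven by its own output, and bounding the driving term by a small constant plus an integrable function, belongs to the output injection technique of Panteley, Lor\'ia, and Teel \cite{PLT,TPL}. There, uniform stability is known beforehand and uniform convergence is deduced. Restarting an integral estimate at a late time is Sontag's argument for inputs of finite energy \cite{Sontag}. Our contribution is to combine these ideas into one elementary estimate that covers the whole theorem.

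Sec.~\ref{sec:problem} fixes the setting, and Sec.~\ref{sec:idea} outlines the argument. The theorems and their complete proofs are in Sec.~\ref{sec:main}. An example follows in Sec.~\ref{sec:example}, and Sec.~\ref{sec:conclusion} concludes.

\textit{Notation.} We fix arbitrary norms $\|\cdot\|$ on $\R^n$ and $\R^p$, use induced norms for matrices, and write $\|\cdot\|_2$ for the Euclidean norm. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\kappa\colon[0,\infty)\to[0,\infty)$ with $\kappa(0)=0$. If $x(\cdot)$ solves $\dot x=f(t,x)$ with $x(t)=\xi$, then $D^+_{f(t,\cdot)}V(\xi)$ is the upper right Dini derivative of $V(x(\cdot))$ at $t$. For $\dot x=Fx$, we write $D_F^+V(\xi)$.

\section{Problem description}\label{sec:problem}

Given $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $C\in\R^{p\times n}$, we study
\begin{equation}\label{eq:sys}
\dot x=f(t,x):=Ax-Ba(t,Cx),\qquad t\ge t_0 .
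\end{equation}

\begin{assumption}[Perturbation]\label{asm:a}
The map $a\colon[t_0,\infty)\times\R^p\to\R^m$ is continuous, and it is locally Lipschitz in its second argument, uniformly in $t$. It satisfies $a(t,0)=0$ for all $t\ge t_0$ and is bounded on $[t_0,\infty)\times S$ for every bounded $S\subset\R^p$.
\end{assumption}

\absatz{Sector description}
A sector is a set $\{(\zeta,\alpha):w(\zeta,\alpha)\ge0\}$, where $w$ is a quadratic form on $\R^p\times\R^m$. For $\kappa\in\mathcal K$, the states at which the perturbation meets the sector constraint with margin $\kappa$ form the set
\[
\Omega_\kappa=\{x\in\R^n:\ w(Cx,a(t,Cx))\ge\kappa(\|Cx\|)\ \text{ for all }t\ge t_0\}.
\]
The question is which solutions of \eqref{eq:sys} can be guaranteed to converge to zero.

\section{The underlying idea}\label{sec:idea}

Suppose that $F=A-BKC$ is Hurwitz for some gain $K$. System \eqref{eq:sys} can be written as
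\begin{equation}\label{eq:inj}
\dot x=Fx+h(t,Cx),\qquad h(t,\zeta):=B\big(K\zeta-a(t,\zeta)\big).
\end{equation}
If $Cx$ is small, so is the forcing term $h$. If $Cx$ is not small, the sector margin makes $V$ decrease at a definite rate, and this rate dominates a fixed multiple of $\|h\|$ as long as $h$ is bounded. Apart from a small constant, the forcing is thus accounted for by the decrease of $V$, of which only a finite amount is available.

\absatz{Standard facts}
Besides linear algebra and variation of constants, we use two textbook facts, both of which also enter the proof in \cite{Scholl}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:dini} If $\varphi$ and $g$ are continuous on $[s,t]$ and $D^+\varphi\le-g$ on $[s,t)$, then $\int_s^t g\le\varphi(s)-\varphi(t)$; see \cite[App.~I]{RHL}.
\item\label{F:cont} If a maximal solution of \eqref{eq:sys}, regarded as an equation on an open set $U\subseteq\R^n$, stays in a compact subset of $U$, then it exists for all future times; see \cite[Thm.~3.3]{Khalil}.
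\end{enumerate}

\section{Main result}\label{sec:main}

\absatz{Assumptions}
Together with Assumption~\ref{asm:a}, the following are exactly the standing hypotheses of \cite[Thm.~5.4]{Scholl}, where $K$ is called $K_{\mathrm{stab}}$.

\begin{assumption}[Stabilizing gain inside the sector]\label{asm:K}
There are $K\in\R^{m\times p}$ and $k>0$ such that $F=A-BKC$ is Hurwitz and $w(\zeta,K\zeta)\ge k\|\zeta\|_2^2$ for all $\zeta\in\R^p$.
\end{assumption}

\begin{assumption}[Lyapunov-like function]\label{asm:V}
The function $V\colon\R^n\to\R$ is continuous with $V(0)=0$, and for all $x\in\R^n$ and $t\ge t_0$,
\[
D^+_{f(t,\cdot)}V(x)\le-w(Cx,a(t,Cx)),\qquad D^+_FV(x)\le-w(Cx,KCx).
\]
\end{assumption}

\absatz{Attractivity and asymptotic stability theorems}
For $v>0$, let $L_{<v}=\{x\in\R^n:V(x)<v\}$. This is an open, possibly unbounded neighborhood of the origin.

\begin{theorem}[Attractivity; Scholl {\cite[Thm.~5.4]{Scholl}}]\label{thm:main}
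Let Assumptions~\ref{asm:a}, \ref{asm:K}, and~\ref{asm:V} hold, and let $\kappa\in\mathcal K$.
\begin{enumerate}[label=(\roman*)]
\item If $\Omega_\kappa=\R^n$, then every solution of \eqref{eq:sys} exists on $[t_0,\infty)$ and tends to zero.
\item If $v>0$ and $L_{<v}\subseteq\Omega_\kappa$, then every solution with $x(t_0)\in L_{<v}$ exists on $[t_0,\infty)$, remains in $L_{<v}$, and tends to zero.
\end{enumerate}
\end{theorem}

In \cite{Scholl}, part (ii) is stated under the condition $\{x:V(x)\le v\}\subseteq\Omega_\kappa$, which implies the one above.

\begin{proof}
Part (i) follows from (ii) with any $v>\max\{0,V(x(t_0))\}$. We prove (ii).
\begin{enumerate}[leftmargin=*]
\item \textit{$V$ bounds the output.} There is a $c>0$ such that, for all $x\in\R^n$,
\begin{equation}\label{eq:output}
V(x)\ \ge\ k\int_0^\infty\|C\e^{Ft}x\|_2^2\dd t\ \ge\ c\,\|Cx\|^2 .
\end{equation}
For the first inequality, integrate $D_F^+V\le-k\|C\,\cdot\,\|_2^2$ along $\e^{Ft}x$ by \ref{F:dini}, and use $V(\e^{Ft}x)\to V(0)=0$. For the second, the continuous functions $t\mapsto C\e^{Ft}x$ form a finite-dimensional space under the $L_2$ norm. Evaluation at $t=0$ is a linear map on this space, hence bounded.

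\item \textit{The margin bounds the forcing.} By \eqref{eq:output}, $Cx$ is bounded on $L_{<v}$. Assumption~\ref{asm:a} thus gives a bound $H$ for $\|h(t,Cx)\|$ on $[t_0,\infty)\times L_{<v}$. For each $\varepsilon>0$, it also gives a $\rho>0$ such that $\|h(t,\zeta)\|\le\varepsilon$ whenever $\|\zeta\|\le\rho$ and $t\ge t_0$. Set $N_\varepsilon=H/\kappa(\rho)$. Distinguishing the cases $\|Cx\|\le\rho$ and $\|Cx\|>\rho$, we get
\begin{equation}\label{eq:split}
\|h(t,Cx)\|\le\varepsilon+N_\varepsilon\,\kappa(\|Cx\|)\qquad\text{for all }x\in L_{<v},\ t\ge t_0 .
\end{equation}

\item \textit{The decrease of $V$ bounds the state.} Let $[t_0,t_{\max})$ be the maximal interval on which the solution exists and lies in $L_{<v}$, and put $\varphi(t)=V(x(t))\ge0$. Since $L_{<v}\subseteq\Omega_\kappa$, Assumption~\ref{asm:V} and \ref{F:dini} yield
\begin{equation}\label{eq:diss}
\int_s^t\kappa(\|Cx(\sigma)\|)\dd\sigma\le\varphi(s)-\varphi(t),\qquad t_0\le s\le t<t_{\max}.
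\end{equation}
In particular, $\varphi$ is nonincreasing. Choose $M,\lambda>0$ with $\|\e^{Ft}\|\le M\e^{-\lambda t}$ for $t\ge0$. Inserting \eqref{eq:split} and \eqref{eq:diss} into $x(t)=\e^{F(t-s)}x(s)+\int_s^t\e^{F(t-\sigma)}h(\sigma,Cx(\sigma))\dd\sigma$ gives
\begin{equation}\label{eq:key}
\boxed{\ \|x(t)\|\le M\Big(\e^{-\lambda(t-s)}\|x(s)\|+\frac{\varepsilon}{\lambda}+N_\varepsilon\big(\varphi(s)-\varphi(t)\big)\Big).\ }
\end{equation}
Taking $s=t_0$ shows that $x(\cdot)$ is bounded. As $\varphi(t)\le\varphi(t_0)<v$, the solution stays in a compact subset of $L_{<v}$, so $t_{\max}=\infty$ by \ref{F:cont}. The nonnegative, nonincreasing function $\varphi$ has a finite limit. Letting first $t\to\infty$ and then $s\to\infty$ in \eqref{eq:key} therefore gives $\limsup_{t\to\infty}\|x(t)\|\le M\varepsilon/\lambda$. Since $\varepsilon>0$ was arbitrary, $x(t)\to0$.\qedhere
\end{enumerate}
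\end{proof}

\begin{remark}[Relation to the original proof]
Step~1 and the monotonicity of $\varphi$ correspond to the first two items of the proof in \cite{Scholl}, with $Cx$ in place of the projection onto the observable subspace. The remaining seven items are replaced by \eqref{eq:split}--\eqref{eq:key}. The bounded-input-bounded-state and converging-input-converging-state properties cited there each come from variation of constants. Here that formula is applied once, and the passage through uniform continuity and Barbalat's lemma disappears.
\end{remark}

The proof of the main theorem is now complete. Because the constants in \eqref{eq:key} depend neither on the solution nor on the initial time, the estimate also yields \cite[Thm.~5.5]{Scholl} without its rank condition on $C$.

\begin{theorem}[Uniform asymptotic stability]\label{thm:uas}
Under the hypotheses of Thm.~\ref{thm:main}\,(ii), consider the solutions of \eqref{eq:sys} that start at any time $\tau\ge t_0$ with $x(\tau)\in L_{<v}$. For all $\eta,r>0$, there are $\delta,b,T>0$, independent of $\tau$ and of the solution, such that
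\begin{enumerate}[label=(\alph*)]
\item $\|x(\tau)\|\le\delta$ implies $\|x(t)\|\le\eta$ for all $t\ge\tau$;
\item $\|x(\tau)\|\le r$ implies $\|x(t)\|\le b$ for all $t\ge\tau$;
\item $\|x(\tau)\|\le r$ implies $\|x(t)\|\le\eta$ for all $t\ge\tau+T$.
\end{enumerate}
Under the hypotheses of Thm.~\ref{thm:main}\,(i), the same holds for all $x(\tau)\in\R^n$, i.e., the origin is uniformly globally asymptotically stable.
\end{theorem}

\begin{proof}
Step~3 above applies with $\tau$ in place of $t_0$ and with the same constants.
\begin{enumerate}[leftmargin=*]
\item Taking $s=\tau$ in \eqref{eq:key} gives
\[
\|x(t)\|\le M\big(\|x(\tau)\|+\varepsilon/\lambda+N_\varepsilon V(x(\tau))\big).
\]
Statement (b) follows with $\varepsilon=1$, since $V(x(\tau))<v$. For (a), take $\varepsilon=\lambda\eta/(2M)$. By continuity of $V$ at zero, there is a $\delta>0$ such that $\|\xi\|\le\delta$ implies $V(\xi)<v$ and $M(\|\xi\|+N_\varepsilon V(\xi))\le\eta/2$.

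\item For (c), take $\delta$ and $b$ from (a) and (b). Choose first $\varepsilon>0$, and then $\theta>0$ and an integer $j\ge1$, such that
\[
M\big(\e^{-\lambda\theta}b+\varepsilon/\lambda+N_\varepsilon v/j\big)\le\delta .
\]
Divide $[\tau,\tau+j\theta]$ into $j$ intervals of length $\theta$. As $\varphi$ takes values in $[0,v)$, it decreases by at most $v/j$ on one of them. By \eqref{eq:key}, $\|x\|\le\delta$ at the right endpoint of that interval. Applying (a) from this time on proves (c) with $T=j\theta$.
\end{enumerate}
In the global case, apply the above with any $v>\max_{\|\xi\|\le r}V(\xi)$.
\end{proof}

\section{Example}\label{sec:example}

We keep the linear part, the sector, and the function $V$ of the example in \cite[Sec.~11]{Scholl}, but use a time-varying perturbation.

\begin{example}
Let $\mu\colon[t_0,\infty)\to[\frac14,\frac34]$ be continuous, and let
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
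B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1&1\end{bmatrix},\quad
a(t,\zeta)=\zeta+\mu(t)\frac{\zeta^3}{1+\zeta^2}.
\]
Assumption~\ref{asm:a} holds. Take $w(\zeta,\alpha)=(\alpha-\zeta)(2\zeta-\alpha)$ and $V(x)=\frac12(Cx)^2$. Along $\dot x=Ax-B\alpha$, the output $\zeta=Cx$ satisfies $\dot\zeta=\zeta-\alpha$. Hence $\dot V+w=-(\alpha-\zeta)^2\le0$ for every $\alpha$, which gives Assumption~\ref{asm:V}. For $K=\frac32$, the matrix $F$ has eigenvalues $-1$ and $-\frac12$, and $w(\zeta,K\zeta)=\zeta^2/4$, which gives Assumption~\ref{asm:K}. With $q=\zeta^2/(1+\zeta^2)$,
\[
w(\zeta,a(t,\zeta))=\mu q(1-\mu q)\zeta^2\ge\frac3{16}\,\frac{\zeta^4}{1+\zeta^2}=:\kappa(|\zeta|),
\]
so $\Omega_\kappa=\R^2$. By Thm.~\ref{thm:uas}, the origin is uniformly globally asymptotically stable, although $\operatorname{rank}(C)=1$ and $(A,C)$ is unobservable. The convergence is not exponential, because $|\dot\zeta|\le|\zeta|^3$.
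\end{example}

\section{Conclusion}\label{sec:conclusion}

Under the assumptions of \cite[Thm.~5.4]{Scholl}, the Lyapunov-like function bounds the output, the sector margin bounds the forcing of a stable linear system up to a small constant, and the decrease of $V$ consequently bounds the state. The resulting estimate \eqref{eq:key} proves both the global and the regional attractivity statement. It also gives uniform asymptotic stability with no rank condition on $C$.

\end{document}
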